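# A Short Proof of Best-of-Both-Worlds Individual Regret in Cooperative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $V$ agents who play a $K$-armed bandit for $T$ rounds on a connected graph, each knowing only its neighbors. Anonymous (2027) showed that one algorithm can give every agent regret $\widetilde{\mathcal O}\big(\sqrt K+\min\{\sum_{i:\Delta_i>0}1/(V\Delta_i),\sqrt{KT/V}\}\big)$ under stochastic losses and $\widetilde{\mathcal O}\big(\sqrt{KT/V}+K^{1/4}\sqrt T\big)$ against an adaptive adversary. Packets always have $\mathcal O(K\log V)$ bits, and under stochastic losses each agent sends in $\mathcal O(\log T)$ rounds. We prove all of these guarantees with a simpler algorithm and a short, self-contained analysis. The main change is a one-sided test whose statistic sets its own sampling rate. With it, the adversarial analysis needs no concentration inequality for the losses.

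## 1 Introduction

Agents who face the same bandit problem can learn faster by sharing observations, but on a graph the observations travel only one edge per round. For stochastic losses, Barnea et al. (2025) obtained a $1/V$ speedup for every agent up to an additive $\widetilde{\mathcal O}(K)$, and showed that an additive $\Omega(\sqrt K)$ is unavoidable. For oblivious adversarial losses, Bar-On & Mansour (2019) bounded each agent's regret in terms of its degree.

The main theorem of Anonymous (2027, Theorem 4.1) reaches the additive $\sqrt K$. The same algorithm is nearly optimal against adaptive adversaries and communicates little. The proof rests on seventeen lemmas and propositions, largely because the grouping, estimation, testing and switching mechanisms depend on one another. This raises a question.

*Can these mechanisms be decoupled, so that each has a short analysis?*

**Contributions.** We show that they can. Table 1 compares the two proofs.

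- **One statistic per arm.** An agent watching an arm keeps an importance-weighted sum $Z$ of the arm's excess loss over a benchmark. After $j$ rounds it samples the arm at a rate proportional to $(j+Z)/Z^2$. The sum stays nonnegative, which controls the comparator's loss directly in expectation. No gap estimates are stored.
- **One testing radius.** If the adversarial regret budget is $B$, an alarm can afford to travel $B$ edges. Each test can therefore be shared among $\min\{V,B\}$ agents, which already gives the additive $\sqrt K$.
- **One tree routine and no cancellation.** The same routine builds the trees at every scale. An alarm changes the arms an agent plays, but it interrupts no protocol.

Table 1: Ingredients of the two proofs.

| Task | Anonymous (2027) | This paper |
|---|---|---|
| Trees | Exponential shifts, attachment, quotient-graph regrouping, a separate spanning branch | Random centers, drop small cells, regrow |
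| State | A reference value, $K$ stored gaps, an inherited window | A set and a number |
| Tests | Two-sided moving averages, two kinds of testers at two radii | One-sided sums, one radius |
| Regret before an alarm | High-probability interval certificates | An identity in expectation |
| Switch | Cancellation, with causality and alignment lemmas | Nothing is canceled |
| Fallback | Block Exp3 with local correction and thinning | Block Exp3 |

The original theorem is phrased for its authors' algorithm. We prove the same guarantees, in the same model and for all parameter values, for ours. Their paper also contains lower bounds, fixed-diameter refinements and results for oblivious adversaries, which we do not revisit.

**Related Work.** We know of no proof of the theorem other than that of Anonymous (2027). We use none of its lemmas, but we keep several of its design choices. These are flooded alarms, trees of size $2^s\sqrt K$ at precision $2^{-s}$, a rotated grid for assigning tests, centered messages, and a fallback that pools Bernoulli counts on the first trees. Qiu et al. (2026) give best-of-both-worlds bounds for gossip protocols, which depend on a spectral gap and communicate in every round.

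Testing and then switching is due to Bubeck & Slivkins (2012). From Auer & Chiang (2016) we take three ideas: splitting regret at a benchmark, testing the learner's own loss, and letting accumulated negative regret pay for sparse testing. The rate $j/Z^2$ imitates the probabilities of Tsallis-INF (Zimmert & Seldin, 2021).

The other components are standard. They are arm elimination (Even-Dar et al., 2006), Voronoi cells of random centers, ball growing (Awerbuch, 1985), modulo quantization (see Mayekar et al., 2020), and Exp3 (Auer et al., 2002). As in Qiu et al. (2026), we handle a one-block delay by interleaving two learners, a device of Weinberger & Ordentlich (2002).

## 2 Preliminaries

The agents $[V]$ are the vertices of a connected undirected graph $G$. Each knows its own index, its neighbors, and $K,V,T,\delta$. In round $t$, agent $v$ draws $I_t^v\sim p_t^v$ with fresh independent randomness and observes $X_t^v(I_t^v)$, where $X_t^v\in[0,1]^K$. The history $\mathcal F_{t-1}$ contains everything before round $t$, including all coins tossed so far.

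**Adversarial regime.** There is an $\mathcal F_{t-1}$-measurable $\ell_t\in[0,1]^K$ with $\mathbb E[X_t^v\mid\mathcal F_{t-1}]=\ell_t$ for all $v$. Given $\mathcal F_{t-1}$, the losses of round $t$ are independent of that round's action draws. They may be correlated across agents.

**Stochastic regime.** The vectors $X_t^v$ are independent over $t$ and $v$, with a common mean $\mu$. Put $\mu_*=\min_i\mu_i$, $\Delta_i=\mu_i-\mu_*$ and $H=\sum_{i:\Delta_i>0}1/\Delta_i$.

**Communication model.** After acting, an agent may send one packet to each neighbor, and the packets arrive before the next round. A *sending round* of an agent is a round in which it sends anything.

**Objective.** The regret of agent $v$ is $R^v(T)=\max_i\mathbb E\sum_{t\le T}\big(X_t^v(I_t^v)-X_t^v(i)\big)$.

**Standard inequalities.** We use three outside results.

1. *Chernoff bounds.* A sum of independent indicators with mean $\lambda$ is zero with probability at most $e^{-\lambda}$. It is at least $2\lambda$ with probability at most $e^{-\lambda/3}$.

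2. *Freedman (1975).* Let $\xi_k$ be martingale differences with $|\xi_k|\le\beta$ whose conditional variances sum to at most $\sigma^2$. Then $\mathbb P(|\sum_k\xi_k|\ge x)\le2\exp\big(-x^2/(2\sigma^2+2\beta x/3)\big)$. In particular, for $\Gamma>0$,
$$\sigma^2\le\frac{x^2}{4\Gamma}\ \text{ and }\ \beta\le\frac{x}{2\Gamma}\quad\Longrightarrow\quad\mathbb P\Big(\Big|\sum_k\xi_k\Big|\ge x\Big)\le2e^{-\Gamma}.\tag{1}$$

3. *Exponential weights* (see Lattimore & Szepesvári, 2020, Chapter 11). Let $G_b\in[0,\infty)^K$ and $w_b\propto\exp(-\eta\sum_{b'<b}G_{b'})$. Then, for every $i$,
$$\sum_b\big(\langle w_b,G_b\rangle-G_b(i)\big)\le\frac{\ln K}{\eta}+\frac\eta2\sum_b\sum_kw_b(k)G_b(k)^2.\tag{2}$$

## 3 Algorithm

### 3.1 Overview and High-Level Ideas

The parameters are
$$\Gamma=\lceil3\log_2(2KVT/\delta)\rceil,\qquad\kappa=36\Gamma^2,\qquad m=\min\{V,\sqrt K\},$$
$$B=\Big\lceil30\sqrt{\Gamma^3KT/m}\Big\rceil,\qquad n=\min\{V,B\}.$$
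Since $K/m=\max\{K/V,\sqrt K\}$, the budget $B$ is the target adversarial regret up to logarithms. Phase $s=0,1,\dots$ uses
$$\varepsilon_s=2^{-s},\qquad r_s=2^s\lceil\sqrt K\rceil,\qquad h_s=2^{12}\Gamma^2r_s.$$

During a phase, each agent holds a *state* $(S,\theta)$, initially $([K],0)$. The set $S$ contains the candidate arms. The benchmark $\theta\in[0,1]$ is meant to lie just below $\mu_*$. At the end of the phase, agents pool their observations over trees and update the state.

Regret against arm $i$ is the agent's loss above $\theta$ plus the amount by which arm $i$ falls below $\theta$. The agent observes the first part itself. The second part is checked by a *watcher* of arm $i$ within distance $n$. If either check fails, an alarm spreads and the agents switch to Exp3.

Under stochastic losses, watching arm $i$ will cost $\widetilde{\mathcal O}(\min\{1/\Delta_i,T/B\})$. An agent watches a given arm with probability $\widetilde{\mathcal O}(1/n)$. Its expected testing cost is thus $\widetilde{\mathcal O}(H/V)$ if $n=V$, and $\widetilde{\mathcal O}(KT/B^2)=\widetilde{\mathcal O}(\sqrt K)$ if $n=B$.

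### 3.2 Constructing the Trees

Given a depth bound $h$, each of the following operations lasts $h$ rounds and uses at most one sending round per agent.

- **Wave.** Designated centers have depth $0$ and announce their indices in round 1. Any other agent that first hears indices in round $j$ adopts the smallest one. It takes a sender of that index as its parent, records depth $j$, and announces the index in round $j+1$ if $j<h$.
- **Gather.** An agent of depth $j\ge1$ combines its own record with those it has received. It sends the result to its parent in round $h-j+1$.
- **Broadcast.** An agent of depth $j<h$ announces its root's record in round $j+1$. Agents listen only to their parents.

By induction on distance, a wave assigns every agent within distance $h$ of a center to its nearest center, with ties going to the smallest index. The agents assigned to a center form its *cell*.

The partition $\mathcal P_s$ is built as follows, with $h=h_s$.

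1. If $V\le12\Gamma r_s$, agent 1 is the only center. Otherwise each agent is a center independently with probability $1/(4r_s)$.
2. Run a wave, and gather the cell sizes. Centers with fewer than $\min\{r_s,V\}$ members resign.
3. Run a wave from the remaining centers. An agent that it misses forms a tree by itself.

The result is always a partition into rooted trees of depth at most $\min\{h_s,V\}$. If $r_s\ge V$, it is always a single tree.

### 3.3 Cooperative State Updates within a Phase

Phase $s$ opens with a sampling window of $W_s$ rounds and uses a centering value $c_s$, where
$$W_s=\max\Big\{h_s,\Big\lceil\frac{2^{11}\Gamma|S|4^s}{V}\Big\rceil\Big\},\qquad c_s=\begin{cases}0,&r_s\le2V,\\ \theta,&r_s>2V.\end{cases}$$
From this window, agent $u$ computes for each arm
$$\widehat\mu_i^u=\frac1{W_s}\sum_t\frac{\mathbf 1\{I_t^u=i\}X_t^u(i)}{p_t^u(i)},\qquad z_i^u=\Big\lfloor\frac{16(\widehat\mu_i^u-c_s)}{\varepsilon_s}\Big\rfloor,$$
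where rounds with $I_t^u\ne i$ contribute zero.

The phase then lasts $5h_s$ more rounds, during which play continues. The agents build $\mathcal P_s$. Each of its trees $Q$ gathers and broadcasts its size $|Q|$, the set $C=\bigcap_{u\in Q}S^u$, and the sums $\sum_{u\in Q}z_i^u$ **modulo $70V^2$**.

Let $y_i\in[-35V^2,35V^2)$ represent the $i$th residue. Put $\widetilde\mu_i=c_s+\varepsilon_sy_i/(16|Q|)$ and $\widetilde\mu_*=\min_{i\in C}\widetilde\mu_i$. Every member of $Q$ takes the next state
$$S'=\{i\in C:\widetilde\mu_i\le\widetilde\mu_*+\varepsilon_s/4\},\qquad\theta'=\widetilde\mu_*-\varepsilon_s/8\ \text{ clipped to }[0,1].\tag{3}$$
If $C$ is empty, the next state is $([K],0)$.

### 3.4 Local Tests and Mode Switch

**Watched arms.** If $B>T$, agent $v$ watches no arms and sets $A^v=\varnothing$. Otherwise it places the arms at equal spacing on a circle of length one. It lets $A^v$ be the arms in an independent, uniformly rotated arc of length $\min\{1,\Gamma/n\}$. In that case
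$$\mathbb P(i\in A^v)=\min\{1,\Gamma/n\},\qquad|A^v|\le1+\Gamma K/n.$$

**Local tests.** After $j$ rounds of phase $s$, agent $v$ holds the following sums over those rounds:
$$L(j)=\sum_t\big(X_t^v(I_t^v)-\theta-\varepsilon_s\big),\qquad Z_i(j)=B+\sum_t\frac{\mathbf 1\{I_t^v=i\}\,(X_t^v(i)-\theta)}{p_t^v(i)}\quad(i\in A^v).$$
Unless it is alarmed, it draws its next arm from
$$p(i)=a_i(j)+\Big(1-\sum_ka_k(j)\Big)\frac{\mathbf 1\{i\in S\}}{|S|},\qquad a_i(j)=\begin{cases}\kappa\,\dfrac{j+Z_i(j)}{Z_i(j)^2},&i\in A^v,\\0,&i\notin A^v.\end{cases}\tag{4}$$
A test *fails* if, at the end of a round,
$$L(j)>B\qquad\text{or}\qquad Z_i(j)<B/2\ \text{ for some }i\in A^v.\tag{5}$$

**Mode switch.** An agent that fails a test or receives an alarm bit is *alarmed* in all later rounds. It sends the bit to its neighbors in its first alarmed round. Hence agents at distance $k$ become alarmed at most $k$ rounds apart. Alarmed agents stop testing, but they keep executing Sections 3.2 and 3.3.

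**Fallback learner.** Let $q=2\min\{h_0,V\}$ and $\eta=(T(K/m+q))^{-1/2}$. From the start of phase 1, time is cut into blocks of $q$ rounds. In block $b$, the alarmed members of a tree $Q\in\mathcal P_0$ play
$$w_b\propto\exp\big(-\eta(G_{b-2}+G_{b-4}+\cdots)\big),\qquad G_b(i)=\frac{\text{hits on arm }i\text{ in }Q\text{ during block }b}{|Q|\,w_b(i)}.\tag{6}$$
Here an alarmed agent that observes loss $x$ records a *hit* on the played arm with probability $x$, using a fresh coin. Unalarmed agents record no hits.

All members, alarmed or not, gather and broadcast the hit counts of block $b$ during block $b+1$, with depth bound $q/2$. **A zero count vector is never sent, and silence is read as zero.** Thus all members always know $w_b$, and the fallback sends nothing before the first alarm.

> **Algorithm 1** (agent $v$)
> 1. Before round 1, draw $A^v$ and the center coins for all $s\le\log_2T$. Set $(S,\theta)=([K],0)$.
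> 2. In each phase, reset $j$, $L$ and $Z$. After the window, build $\mathcal P_s$, pool, and update by (3).
> 3. In each round, play (6) if alarmed. Otherwise play (4) and check (5).
> 4. Throughout, relay the alarm bit and nonzero hit counts. Simultaneous messages share a packet. Stop after round $T$.

Lemma A.1 checks that the algorithm is well defined on every execution. Under stochastic losses it behaves as follows.

**Lemma 3.1 (Stochastic Behavior).** *In the stochastic regime, with probability at least $1-\delta/T$, no agent is ever alarmed, and in every phase $s$ every agent $v$ satisfies*
$$S\text{ contains all optimal arms},\qquad\theta\le\mu_*,\qquad\mu_i\le\theta+\varepsilon_s\quad(i\in S),\tag{7}$$
$$\sum_j(\mu_i-\theta)\,a_i(j)\le6\kappa\min\{T/B,\ \Gamma/\Delta_i\}\qquad(i\in A^v).\tag{8}$$
*The sum runs over the rounds of the phase, and $\Gamma/0=\infty$.*

## 4 Main Result

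**Theorem 4.1 (Best-of-Both-Worlds Regret and Communication Cost).** *Let $G$ be connected, $K\ge2$, $V,T\ge1$ and $\delta\in(0,1)$. Under Algorithm 1, every agent $v$ has*
$$R^v(T)=\mathcal O\Big(\Gamma^5\Big(\sqrt K+\min\Big\{\sum_{i:\Delta_i>0}\frac1{V\Delta_i},\sqrt{\frac{KT}V}\Big\}\Big)\Big)\quad\text{in the stochastic regime},$$
$$R^v(T)=\mathcal O\Big(\Gamma^5\Big(\sqrt{\frac{KT}V}+K^{1/4}\sqrt T\Big)\Big)\quad\text{in the adaptive adversarial regime}.$$
*In the stochastic regime, with probability at least $1-\delta$, all agents have $\mathcal O(\log T)$ sending rounds. The same bound holds for each agent in expectation. In both regimes, every packet on every execution has $\mathcal O(K\log V)$ bits. All implied constants are absolute.*

Appendix A contains the complete proof.

## Appendix A: Proof of Theorem 4.1

### A.1 Supporting Lemmas

A complete phase $s$ lasts more than $2^{s+1}$ rounds, so only phases $s\le\log_2T$ occur. There are at most $\min\{\Gamma,T\}$ of them. Let $N_s$ be the number of rounds of phase $s$ within the horizon.

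**Lemma A.1 (Deterministic Facts).** *The following hold on every execution.*

*(i) All agents use the same $W_s$ and $c_s$, and $W_s=h_s$ if $r_s\le2V$. Agents in one tree of $\mathcal P_s$ hold the same state in phase $s+1$.*

*(ii) For the candidate set $S$ of any agent in phase $s$,*
$$N_s\le6h_s+2^{11}\Gamma|S|4^s/V,\qquad\varepsilon_sN_s\le6h_0+\sqrt{2^{11}\Gamma KT/V}.\tag{9}$$

*(iii) We have $6\kappa|A^v|T\le B^2/2$. An unalarmed agent has $\sum_ia_i(j)\le1/2$, so (4) is a distribution. Moreover,*
$$\frac1{p(i)}\le2|S|\quad(i\in S),\qquad\frac1{p(i)}\le\min\Big\{\frac{Z_i(j)}\kappa,\frac{Z_i(j)^2}{\kappa(j+1)}\Big\}\quad(i\in A^v).\tag{10}$$

*(iv) No test fails in phase 0, so the fallback is available whenever it is needed.*

*Proof.* (i) We use induction on $s$. If $r_s\le2V$, then $c_s=0$ and $|S|4^s/V\le r_s^2/V\le2r_s$, so $W_s=h_s$. Otherwise either $s=0$, or $r_{s-1}>V$ and $\mathcal P_{s-1}$ is a single tree. In both cases all agents hold the same state, and hence the same $W_s$ and $c_s$. The update (3) depends only on $c_s$ and the tree's broadcast.

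(ii) Put $x=2^{11}\Gamma|S|4^s/V$. Then $W_s\le h_s+x$, so $N_s\le6h_s+\min\{T,x\}$. Now use $\min\{T,x\}\le\sqrt{Tx}$ and $\varepsilon_sh_s=h_0$.

(iii) Assume $B\le T$, since otherwise $A^v$ is empty and the claims are immediate. Then $B^2\ge\sqrt K\,T\ge\sqrt K\,B$, so $B\ge\sqrt K$ and $n\ge m$. Hence $|A^v|\le2\Gamma K/m$ and
$$6\kappa|A^v|T\le432\,\Gamma^3KT/m\le B^2/2.$$
An unalarmed agent has $Z_i(j)\ge B/2\ge1$. Therefore $a_i(j)\le\kappa(4T/B^2+2/B)\le6\kappa T/B^2$, and the rates sum to at most $1/2$. Both parts of (10) now follow from (4).

(iv) With $\theta=0$ and $\varepsilon_0=1$, the sum $L$ cannot increase and $Z_i$ cannot decrease. ∎

The partitions and the watched sets depend only on the coins drawn before round 1. Call these coins *good* if the following hold for all $s\le\log_2T$.

- Every tree of $\mathcal P_s$ has at least $\min\{r_s,V\}$ members.
- If $B\le T$ and $r_s\ge n$, then for every agent $v$ and arm $i$, some member of $v$'s tree in $\mathcal P_s$ within distance $n$ of $v$ watches $i$.

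**Lemma A.2 (Large Trees and Nearby Watchers).** *The initial coins are good with probability at least $1-3KV^2Te^{-\Gamma}$.*

*Proof.* Fix $s$, and write $r=r_s$ and $D=12\Gamma r$. If $V\le D$, then $\mathcal P_s$ is one spanning tree. Otherwise, by connectivity, a ball of radius at least $D$ has $N\ge D$ agents, so its expected number of centers is $N/(4r)\ge3\Gamma$. There are at most $V^2$ distinct balls. By the Chernoff bounds, except with probability $2V^2e^{-\Gamma}$, every such ball contains between $1$ and $N/(2r)$ centers. In particular, the first wave assigns every agent to a center within distance $D$.

Fix $v$, and let $U_k$ be the ball of radius $kD$ around it. Since $|U_k|\le V$, some $1\le k\le\lceil\log_2V\rceil$ has $|U_{k+1}|\le2|U_k|$. The cells meeting $U_k$ have their centers in $U_{k+1}$, so there are at most $|U_{k+1}|/(2r)\le|U_k|/r$ of them. They cover $U_k$, so one of them has at least $r$ members.

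Thus a center within distance $(k+1)D\le h_s$ of $v$ survives, and the second wave reaches $v$. Removing competing centers only enlarges a surviving center's cell. Every final tree therefore has at least $r$ members.

Now let $B\le T$ and $r\ge n$, and condition on a partition whose trees have at least $\min\{r,V\}\ge n$ members. The tree of $v$ is connected, so it contains $n$ agents within distance $n$ of $v$. Their arcs are independent of each other and of the partition. None of them watches $i$ with probability $(1-\min\{1,\Gamma/n\})^n\le e^{-\Gamma}$. A union bound over $s$, $v$ and $i$ finishes the proof. ∎

**Proof of Lemma 3.1.** Fix good initial coins. The initial state satisfies (7). Condition on a history in which phase $s$ starts with (7) at every agent and with no agent alarmed.

For each agent put $g_i=\mu_i-\theta\in[\Delta_i,1]$ and $\bar Z_i(j)=B+g_ij$. Consider the following conditions.

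- (a) $|Z_i(j)-\bar Z_i(j)|\le\bar Z_i(j)/2$ for every agent $v$, every $i\in A^v$ and every $j$.
- (b) $\sum_t\big(X_t^v(I_t^v)-\langle p_t^v,\mu\rangle\big)\le B/2$ for every agent $v$ and every prefix of the phase.
- (c) If the window is completed, $\big||Q|^{-1}\sum_{u\in Q}\widehat\mu_i^u-\mu_i\big|\le\varepsilon_s/16$ for every $Q\in\mathcal P_s$ and every arm $i$ in its set $C$.

*No test fails while (a) and (b) hold.* We argue round by round. Condition (a) gives $Z_i(j)\ge\bar Z_i(j)/2\ge B/2$. Since $g_ij\le\bar Z_i(j)$ and $g_i\le1$, it also gives
$$g_ia_i(j)\le\kappa\Big(\frac{4g_ij}{\bar Z_i(j)^2}+\frac{2g_i}{\bar Z_i(j)}\Big)\le\frac{6\kappa}{B+g_ij}.$$
The denominator is at least $\max\{B,\Delta_i(j+1)\}$, so summing over $j<T$ yields (8). By (4) and (7), we have $\langle p,\mu\rangle-\theta-\varepsilon_s\le\sum_{i\in A^v}g_ia_i(j)$. Hence (b), (8) and Lemma A.1(iii) give
$$L(j)\le B/2+6\kappa|A^v|T/B\le B.$$

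*The conditions hold with high probability.* Stop all sums after the first round in which (a) or (b) is violated. Nobody is alarmed up to and including that round, so (10) applies. If any of the three conditions fails, then one of them fails for the stopped sums. It therefore suffices to apply (1) to those sums. A centered importance-weighted increment has absolute value and conditional variance at most $1/p(i)$.

For (a), fix $j$ and take $x=\bar Z_i(j)/2$. Before stopping, $Z_i(k)\le3x$ for $k<j$. By (10),
$$\beta\le\frac{3x}\kappa,\qquad\sigma^2\le\sum_{k<j}\frac{9x^2}{\kappa(k+1)}\le\frac{x^2}{4\Gamma}.$$

For (b), take $x=B/2$, $\beta=1$ and $\sigma^2=T$.

For (c), note that $|Q|W_s\ge2^{11}\Gamma|S^u|4^s$ for every $u\in Q$. If $|Q|=V$, this follows from the definition of $W_s$. Otherwise $|Q|W_s\ge r_sh_s$, and $r_s^2\ge K4^s$. Reveal the $|Q|W_s$ observations one at a time. Their centered terms are martingale differences, because agents are independent given the past. By (10), the average in (c) has
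$$\beta,\ \sigma^2\le\max_{u\in Q}\frac{2|S^u|}{|Q|W_s}\le\frac{\varepsilon_s^2}{2^{10}\Gamma},$$
so (1) applies with $x=\varepsilon_s/16$.

By a union bound, (a), (b) and (c) all hold except with probability $6KVTe^{-\Gamma}$.

*The next state satisfies (7).* Fix $Q$ and $i\in C$, and let $y_i^*=\sum_{u\in Q}z_i^u$ be the unreduced sum. By (c) and the rounding in $z_i^u$,
$$\Big|c_s+\frac{\varepsilon_sy_i^*}{16|Q|}-\mu_i\Big|\le\frac{\varepsilon_s}8.$$
Also $|\mu_i-c_s|\le2V\varepsilon_s$. This follows from $2^s\le2V$ when $r_s\le2V$, and from (7) otherwise. Hence $|y_i^*|\le16V(2V+1/8)<35V^2$. The residue is therefore decoded correctly, and $|\widetilde\mu_i-\mu_i|\le\varepsilon_s/8$.

The set $C$ contains all optimal arms, so $|\widetilde\mu_*-\mu_*|\le\varepsilon_s/8$. By (3), these arms remain in $S'$, and $\theta'\le\mu_*$. Every $i\in S'$ has $\mu_i\le\widetilde\mu_*+3\varepsilon_s/8\le\theta'+\varepsilon_{s+1}$.

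Adding the failure probabilities of the initial coins and of all phases gives at most $9KV^2T^2e^{-\Gamma}\le\delta/T$. ∎

### A.2 Analysis of Individual Regret under Stochastic Losses

Here $R^v(T)=\mathbb E\sum_t\sum_ip_t^v(i)\Delta_i$. The failure event of Lemma 3.1 contributes at most $1$. On its complement, we bound the two parts of (4) in a single phase.

**Candidate arms.** By (7), every $i\in S$ has $\Delta_i\le2^{-s}$, so $4^s\Delta_i\le1/\Delta_i$ when $\Delta_i>0$. The two bounds in (9) give
$$\frac{N_s}{|S|}\sum_{i\in S}\Delta_i\le6h_0+2^{11}\Gamma\min\big\{H/V,\sqrt{KT/V}\big\},$$
and $h_0=\mathcal O(\Gamma^2\sqrt K)$.

**Watched arms.** Since $\Delta_i\le\mu_i-\theta$, inequality (8) bounds the cost of each watched arm by a deterministic quantity. As $\mathbb P(i\in A^v)\le\Gamma/n$, the expected cost is at most
$$\frac{6\kappa\Gamma}n\sum_{i:\Delta_i>0}\min\Big\{\frac TB,\frac\Gamma{\Delta_i}\Big\}.$$
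If $n=B$, this is at most $216\,\Gamma^3KT/B^2\le m\le\sqrt K$. If $n=V$, it is at most $6\kappa\Gamma^2\min\{H/V,\sqrt{KT/V}\}$, because $B\ge\sqrt{KT/V}$.

Summing over at most $\Gamma$ phases proves the stochastic bound.

### A.3 Analysis of Individual Regret under Adaptive Losses

It suffices to show that $R^v(T)=\mathcal O(\Gamma^3B)$. This is trivial if $B>T$, so assume $B\le T$. Then $\sqrt K\le B$, as in the proof of Lemma A.1(iii), and (9) gives $\varepsilon_sN_s=\mathcal O(\Gamma^2B)$.

By Lemma A.2, bad initial coins contribute at most $1$. We condition on good initial coins. They belong to $\mathcal F_0$, so the assumptions on the adversary still hold.

Fix an agent $v$ and a comparator $i$, and put $\rho_t=X_t^v(I_t^v)-\ell_t(i)\le1$. The regret against $i$ is $\mathbb E\sum_t\rho_t$. The phase of round $t$, the states, and the set of agents alarmed in that round are all $\mathcal F_{t-1}$-measurable.

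**Lemma A.3 (Before the Alarm).** *For every phase $s$, the expected sum of $\rho_t$ over its rounds in which $v$ is unalarmed is $\mathcal O(\Gamma^2B)$.*

*Proof.* Phase 0 has length $N_0=\varepsilon_0N_0=\mathcal O(\Gamma^2B)$. If $s\ge1$ and $r_{s-1}<n$, then $r_s<2\min\{V,B\}$, and Lemma A.1(i) gives $N_s\le6h_s=\mathcal O(\Gamma^2B)$.

In any other phase, some agent $u$ in $v$'s tree of $\mathcal P_{s-1}$ watches $i$ and is within distance $n$ of $v$. Choose $u$ from the initial coins alone. By Lemma A.1(i), the two agents share the benchmark $\theta$.

Let $J$ be the initial segment of the phase in which neither agent is alarmed. Agent $v$ is alarmed at most $n$ rounds after $u$. The sum in question is therefore at most
$$n+\sum_{t\in J}\big(X_t^v(I_t^v)-\theta\big)+\sum_{t\in J}\big(\theta-\ell_t(i)\big).$$

Agent $v$ had $L\le B$ before the last round of $J$. So the first sum is at most $B+1+\varepsilon_sN_s$.

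For the second sum, consider the statistic $Z_i$ of agent $u$. By (10), a round of $J$ lowers it by at most $1/p_t^u(i)\le Z_i/\kappa$, so $Z_i(|J|)\ge0$. Its increment in a round $t\in J$ has conditional mean $\ell_t(i)-\theta$, and $\{t\in J\}\in\mathcal F_{t-1}$. Hence
$$\mathbb E\sum_{t\in J}\big(\theta-\ell_t(i)\big)=\mathbb E\big[B-Z_i(|J|)\big]\le B,$$
where $Z_i(0)=B$ also covers an empty $J$. Since $n\le B$, the lemma follows. ∎

**Lemma A.4 (After the Alarm).** *The expected sum of $\rho_t$ over the rounds in which $v$ is alarmed is $\mathcal O(\Gamma^2B)$.*

*Proof.* Let $Q$ be the tree of $v$ in $\mathcal P_0$, so $|Q|\ge m$. Let $\alpha_t$ be the fraction of $Q$ that is alarmed in round $t$. For $t$ in block $b$, put $d_t=\langle w_b,\ell_t\rangle-\ell_t(i)\in[-1,1]$. The quantity to bound is $\mathbb E\sum_t\mathbf 1\{v\text{ alarmed at }t\}\,d_t$.

Members of $Q$ are within distance $q$ of each other. So this indicator differs from $\alpha_t$ in at most $q$ rounds, and the quantity is at most $q+\mathbb E\sum_t\alpha_td_t$.

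Given $\mathcal F_{t-1}$, an alarmed member records a hit on arm $k$ with probability $w_b(k)\ell_t(k)$. Therefore
$$\mathbb E\sum_t\alpha_td_t=\mathbb E\sum_b\big(\langle w_b,G_b\rangle-G_b(i)\big).$$

Condition on the start of a block of length $q_b\le q$. Each of its $|Q|q_b$ agent–round pairs records a hit on $k$ with probability at most $w_b(k)$. Two distinct pairs both do so with probability at most $w_b(k)^2$, because action draws are fresh and independent. Thus
$$\mathbb E\sum_kw_b(k)G_b(k)^2\le\sum_k\Big(\frac{q_b}{|Q|}+q_b^2\,w_b(k)\Big)\le q_b\Big(\frac Km+q\Big).$$
Applying (2) to the even and the odd blocks separately gives
$$\mathbb E\sum_t\alpha_td_t\le\frac{2\ln K}\eta+\frac{\eta T}2\Big(\frac Km+q\Big)=\Big(2\ln K+\frac12\Big)\sqrt{T\Big(\frac Km+q\Big)}.$$
Finally, $q=\mathcal O(\Gamma^2\sqrt K)$ and $\sqrt K\le\min\{K/m,B\}$. Both $q$ and the last display are therefore $\mathcal O(\Gamma^2B)$. ∎

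Sum Lemma A.3 over at most $\Gamma$ phases, add Lemma A.4, and average over the initial coins. The regret against each fixed arm is $\mathcal O(\Gamma^3B)$, which proves the adversarial bound.

### A.4 Communication Cost Analysis

**Sending rounds.** A phase consists of a silent window, two waves, two gathers and one broadcast. On the event of Lemma 3.1 there are no alarm bits and no hits, so nothing else is sent. Every agent then has at most $5(1+\log_2T)$ sending rounds, and none if $T=1$. The complementary event has probability at most $\delta/T$, so it adds at most $1$ to the expected count.

**Packet size.** If $V=1$, there are no packets. Otherwise a packet contains at most one alarm bit, one phase record and one vector of hit counts. A phase record holds at most an index or size in $[V]$, a subset of $[K]$, and $K$ residues modulo $70V^2$. A hit vector has $K$ integer entries between $0$ and $Vq\le2V^2$. Depths, phases and blocks are read from the common clock and are never transmitted. Every packet therefore has $\mathcal O(K\log V)$ bits, whatever the losses and coins.

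This completes the proof of Theorem 4.1. ∎
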